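# Pointwise Convergence of Phase Unwinding by Stopped Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unwinding series of a holomorphic function is computed by repeatedly subtracting the mean and dividing out the zeros. It is known to converge in norm. We prove that it converges almost everywhere for every function in a Hardy space $H^q$ with $q>1$. This follows from a variational inequality for series of products of arbitrary inner functions vanishing at the origin. The Carleson–Hunt theorem is the case where every factor equals $z$, and it is not used in the proof. The main tool is the energy identity of expected scattering networks. We apply it conditionally on a Brownian path, to a network whose layers are stopped when their variance becomes too large.

## 1 Introduction

Phase unwinding is a nonlinear version of the Fourier series, in which the oscillations are supplied by the function itself. Given a holomorphic function on the unit disk, one subtracts its mean, divides by the Blaschke product of the zeros of what remains, and starts again. The method goes back to Coifman and Nahon [16], and is used to separate the modulated components of a signal [5]. It raises the question that Lusin asked about Fourier series: does the expansion converge almost everywhere?

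Convergence in norm was proved by Qian in $H^2$ [19], and by Coifman and Peyrière in $H^q$ for $1<q<\infty$ [3]. The estimates of Coifman and Steinerberger give uniform convergence for sufficiently smooth functions [4]. The closest pointwise results are those of Mnatsakanyan on Malmquist–Takenaka series [15]. He bounds the maximal partial sum when the zeros stay in a compact subset of the disk, or in a nontangential region at one boundary point. He also shows that no bound holds uniformly over all configurations of zeros. The zeros produced by unwinding satisfy no such restriction. To our knowledge, almost everywhere convergence has remained open, even for bounded functions.

We prove it with an idea from the expected scattering transform of Mallat and Waldspurger [14]. Each layer of their network subtracts a mean, applies an isometry and discards a phase. The variance lost by a layer is then the square of the next mean, and these losses telescope. Their calculation holds for any isometries, and survives when means are replaced by local averages. Unwinding obeys the same identity. We localize it with conditional expectations, and use it to bound the cost of additional contractions inserted between the layers.

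Section 2 states the convergence theorem and the inequality behind it. Section 3 defines stopped scattering networks and counts the stops needed to make all conditional variances small. Section 4 turns small variances into a bound on all layers at once. Proofs are in the appendices.

Several ingredients are adapted from earlier work. The counting of stops plays the role of the energy lemma of Lacey and Thiele [13]. Its form below $L^2$ is related to the multi-frequency decomposition of Nazarov, Oberlin and Thiele [17]. Discarding exponentially unlikely events at each amplitude is the strategy of Carleson [2], and of Billard for Walsh series [1]. Stopping holomorphic martingales is a technique of Varopoulos [21]. The moment calculation in Lemma C.3 follows Khas'minskii's lemma [12].

**Notation:** The unit circle $\mathbb T$ carries normalized Lebesgue measure. Functions in $H^q$ are identified with their boundary values. A function of $H^\infty$ is inner if it has modulus $1$ almost everywhere on $\mathbb T$. We write $q'=q/(q-1)$, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$.

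## 2 Phase Unwinding

Let $f\in H^q$ and set $f_0=f$. An *unwinding* of $f$ is a sequence of factorizations
$$
f_m-f_m(0)=B_{m+1}f_{m+1},\qquad m\ge0, \tag{1}
$$
where $f_{m+1}\in H^q$ and $B_{m+1}$ is an inner function with $B_{m+1}(0)=0$.

The usual choice for $B_{m+1}$ is the Blaschke product of all the zeros of $f_m-f_m(0)$. One may also remove the whole inner factor, or only some of the zeros; see [6] for these factorizations. The choice $B_{m+1}(z)=z$ gives the Taylor series. If $f_m$ is constant, we take $B_{m+1}(z)=z$ and $f_{m+1}=0$.

Put $a_m=f_m(0)$, $\Theta_0=1$ and $\Theta_m=B_1\cdots B_m$. The partial sums of the unwinding series are
$$
S_nf=\sum_{m=0}^n a_m\Theta_m .
$$
The $\Theta_m$ are orthonormal, because $\langle\Theta_n,\Theta_m\rangle=(B_{m+1}\cdots B_n)(0)=0$ for $m<n$.

If $f_m$ is regarded as a random variable on $\mathbb T$, then (1) gives
$$
|f_{m+1}|=|f_m-E(f_m)| .
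$$
This is the scalar scattering recursion of [14], except that each modulus receives a new phase which makes it holomorphic. For $f\in H^2$, the scattering energy identity therefore holds:
$$
\operatorname{Var}(f_m)=\operatorname{Var}(f_{m+1})+|E(f_{m+1})|^2 . \tag{2}
$$

We measure the convergence of a sequence $(x_n)$ by its $\gamma$-variation
$$
\mathcal V_\gamma(x_n)=\sup_{k,\ n_0<\dots<n_k}\Big(\sum_{i=1}^k|x_{n_i}-x_{n_{i-1}}|^\gamma\Big)^{1/\gamma}.
$$
A sequence of finite $\gamma$-variation converges.

**Theorem 2.1.** *Let $1<q<\infty$ and $f\in H^q$. For every unwinding of $f$,*
$$
\lim_{n\to\infty}S_nf=f\quad\text{almost everywhere on }\mathbb T .
$$
*Moreover, for every $\gamma>\max(q,q')$,*
$$
\big\|\sup_n|S_nf|\big\|_q+\big\|\mathcal V_\gamma(S_nf)\big\|_q\le C_{q,\gamma}\|f\|_q . \tag{3}
$$

Some authors first factor $f=B_0g$ with $B_0$ inner, and then unwind $g$. This multiplies all partial sums by $B_0$, so the theorem applies to that convention too. Appendix A derives Theorem 2.1 from the following statement on finite sums.

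**Theorem 2.2.** *Let $1<q<\infty$ and $\gamma>\max(q,q')$. Let $B_1,\dots,B_N$ be inner functions vanishing at $0$, and let $\Theta_m=B_1\cdots B_m$. For all $a_1,\dots,a_N\in\mathbb C$,*
$$
\Big\|\mathcal V_\gamma\Big(\sum_{m=1}^n a_m\Theta_m\ :\ 0\le n\le N\Big)\Big\|_q\le C_{q,\gamma}\Big\|\sum_{m=1}^N a_m\Theta_m\Big\|_q . \tag{4}
$$
*The constant depends only on $q$ and $\gamma$.*

The factors may have infinitely many zeros and singular parts. There is no conflict with the lower bound of [15], because (4) concerns only linear combinations of the $\Theta_m$, and each factor vanishes at the origin.

When $B_m(z)=z$, the theorem contains the maximal inequality of Carleson and Hunt [2, 10]. In this case (4) is due to Oberlin, Seeger, Tao, Thiele and Wright [18], in the range $\gamma>\max(2,q')$. Our range is the same for $q\le2$, and is smaller for $q>2$. No exponent $\gamma<q'$ is possible: if $B_m(z)=z$ and $a_m=1$, the left side of (4) is at least $N^{1/\gamma}$, while the right side is of order $N^{1/q'}$.

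The next two sections give the two estimates from which Appendix D proves Theorem 2.2.

## 3 Stopped Scattering

We need to modify a holomorphic function on a small set while keeping (2). This cannot be done on the circle, but it can be done on the space of Brownian paths. The facts from stochastic calculus used below can be found in [7, 20].

Let $Z$ be a complex Brownian motion started at $0$, with its usual filtration $(\mathcal F_t)$. Every martingale of this filtration has a continuous version, which we always use. For a stopping time $\alpha$, we write $E_\alpha$ and $P_\alpha$ for conditioning on $\mathcal F_\alpha$, and $X^\alpha(t)=X(t\wedge\alpha)$.

Let $\mathcal H$ be the set of bounded processes of the form
$$
X(t)=c+\int_0^t h\,dZ ,
$$
with $c\in\mathbb C$ and $h$ predictable. They are martingales, continuous on $[0,\infty]$. The set $\mathcal H$ is stable under stopping. It is also an algebra: the complex bilinear bracket $\langle Z,Z\rangle$ vanishes, so Itô's formula reads $d(XY)=X\,dY+Y\,dX$.

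From now on, $a_m$ and $B_m$ are as in Theorem 2.2. Let $T$ be the exit time of $Z$ from the unit disk, so that $Z_T$ is uniform on $\mathbb T$. Set
$$
F=\sum_{m=1}^Na_m\Theta_m(Z_T),\qquad b_m(t)=E_t\big(B_m(Z_T)\big).
$$
For $t<T$ we have $b_m(t)=B_m(Z_t)$. Hence $b_m\in\mathcal H$ by Itô's formula, and
$$
b_m(0)=0,\qquad |b_m(t)|\le1,\qquad |b_m(\infty)|=1 .
$$

The conditional variance of $X\in\mathcal H$ is the continuous process $V_t(X)$ whose value at a stopping time $\alpha$ is
$$
V_\alpha(X)=E_\alpha|X(\infty)-X(\alpha)|^2=E_\alpha|X(\infty)|^2-|X(\alpha)|^2 .
$$
Since $b_mX$ is a martingale and $|b_m(\infty)|=1$,
$$
V_\alpha(b_mX)=V_\alpha(X)+\big(1-|b_m(\alpha)|^2\big)\,|X(\alpha)|^2 . \tag{5}
$$
This is the local form of the scattering identity (2), which corresponds to $\alpha=0$. Stopping at a time $\tau$ is a contraction, and the orthogonality of martingale increments gives its exact loss:
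$$
V_\alpha(X)=V_\alpha(X^\tau)+E_\alpha\big(V_{\alpha\vee\tau}(X)\big). \tag{6}
$$

A *stopped network* runs the unwinding backwards and stops each layer. It is defined from stopping times $\theta_1,\dots,\theta_N$ by
$$
X_{N+1}=0,\qquad X_m=\big(b_m(a_m+X_{m+1})\big)^{\theta_m}. \tag{7}
$$
Each $X_m$ belongs to $\mathcal H$ and vanishes at time $0$. If all the $\theta_m$ are infinite, then $X_1(\infty)=F$. We write
$$
X^*=\max_m\sup_t|X_m(t)| ,
$$
which is at most $\sum_m|a_m|$ and thus finite.

The *clipping* of this network at level $s>0$ is a new stopped network $Y$. Call an index $m$ *large* if $|a_m|>s$, and *small* otherwise. Set $Y_{N+1}=0$ and, for $m=N,\dots,1$,
$$
U_m=b_m(a_m+Y_{m+1}),\qquad Y_m=U_m^{\theta_m\wedge\tau_m}, \tag{8}
$$
where the *clipping times* are
$$
\tau_m=\begin{cases}0&\text{if }m\text{ is large,}\\ \inf\{t:\ V_t(U_m^{\theta_m})\ge s^2\}&\text{if }m\text{ is small,}\end{cases}
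$$
with $\inf\emptyset=\infty$. We say that $m$ is *clipped* if $\tau_m<\infty$.

By (6), $V_t(Y_m)\le V_t(U_m^{\theta_m})<s^2$ for $t<\tau_m$. From time $\tau_m$ on, $V_t(Y_m)=0$. Therefore
$$
V_t(Y_m)\le s^2\quad\text{for all }m\text{ and }t. \tag{9}
$$
By continuity, each clipping of a small index removes a definite amount of energy:
$$
V_{\tau_m}(U_m^{\theta_m})\ge s^2\quad\text{on }\{\tau_m<\infty\},\ \text{ for small }m. \tag{10}
$$
These losses telescope, which bounds the number of clipped layers independently of the depth $N$. The following proposition is proved in Appendix B.

**Proposition 3.1.** *Let $\beta>2$ and $p=\beta'$. Let $\rho$ be a stopping time and*
$$
\delta=E\big[(E_\rho|F|^p)^{\beta-1}\big].
$$
*Start from the network in which $\theta_m=\rho$ for all $m$. Clip it successively at levels $s_{l_0},s_{l_0+1},\dots$, where $s_{l+1}\le s_l/2$. Let $\tau_m^{(l)}$ be the clipping times at level $s_l$. Then*
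$$
\nu_l:=\sum_{i=l_0}^{l}\sum_{m=1}^NP\big(\tau_m^{(i)}<\infty\big)\le\Big(\frac4{s_l}\Big)^{\beta}\delta . \tag{11}
$$

## 4 Uniform Bounds across Layers

By (9), each layer of a clipped network has exponential tails. A union bound over the layers would lose a factor $\log N$. We avoid this loss by comparing the network with its clipping at a lower level. The union bound then involves only two layers for each clipping, and Proposition 3.1 controls their number.

**Proposition 4.1.** *Let $X$ be a stopped network with $V_t(X_m)\le\sigma^2$ for all $m$ and $t$. Let $Y$ be its clipping at a level $s\le\sigma$, and let $\nu=\sum_mP(\tau_m<\infty)$. For all integers $K,r\ge1$,*
$$
P\big(Y^*\le Ks\ \text{ and }\ X^*>8r\sigma+273\,rK^3s\big)\le2\nu\,2^{-r}. \tag{12}
$$

The proof is in Appendix C. The difference $X-Y$ receives a contribution only at clipped layers, and is multiplied by the $b_m$ in between. Across a stretch of layers where the product of the $|b_m|$ is below $1/2$, earlier contributions are halved. Across a stretch where this product is at least $1/2$, the identity (5) supplies little energy, so few new clippings can occur. Contributions therefore cannot accumulate for long without being halved.

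In (12), the constant $K$ of the lower level multiplies $s$ but not $\sigma$. Its effect disappears when $s/\sigma$ is small enough, which allows an induction over the levels. Outside an exceptional event, the network clipped at level $s_l$ is then bounded by a multiple of $s_l\log(1/s_l)$ in all its layers. Between two stopped layers, the partial sums in (4) move by at most twice this amount. Appendix D derives Theorem 2.2 from this observation.

## 5 Conclusion

Every unwinding series of a function in $H^q$, with $q>1$, converges almost everywhere. No condition on the zeros is needed beyond the zero at the origin which the algorithm provides. The proof rests on the scattering energy identity, which remains valid under conditioning and becomes an inequality under stopping. We do not treat the endpoint $q=1$. For $q>2$, we do not know whether the variation exponent in Theorem 2.2 can be lowered to every $\gamma>2$.

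## A Proof of Theorem 2.1

We first recall why the series converges in norm [3, 19]. Let $\Pi$ be the projection on strictly positive frequencies, which is bounded on $L^q(\mathbb T)$ by the theorem of M. Riesz. Iterating (1) gives
$$
f=S_nf+\Theta_n(f_n-a_n).
$$
The function $\overline{\Theta}_nS_nf$ is the conjugate of a function of $H^\infty$, whereas $f_n-a_n$ has only strictly positive frequencies. Hence
$$
f-S_nf=\Theta_n\,\Pi(\overline\Theta_nf).
$$
Since $z^n$ divides $\Theta_n$, we have $\Pi(\overline\Theta_ng)=0$ for every polynomial $g$ of degree at most $n$. Thus $\|f-S_nf\|_q\le\|\Pi\|\,\|f-g\|_q$. Polynomials are dense in $H^q$, so $S_nf\to f$ in $L^q$.

Apply Theorem 2.2 to $S_Nf-a_0$ and let $N\to\infty$. Monotone convergence gives
$$
\|\mathcal V_\gamma(S_nf)\|_q\le C_{q,\gamma}\|f-a_0\|_q\le2C_{q,\gamma}\|f\|_q .
$$
As $\sup_n|S_nf|\le|a_0|+\mathcal V_\gamma(S_nf)$, this proves (3). The variation is finite almost everywhere, so $S_nf$ converges almost everywhere. The limit must be the $L^q$ limit $f$. ∎

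## B Proof of Proposition 3.1

Fix $l$, and let $Y$ be the network obtained at level $s=s_l$. We use the notation of (8), where $\theta_m\le\rho$ are the stopping times of the preceding network. Define
$$
Q_m=U_m^{\rho}-U_m^{\theta_m\wedge\tau_m}\in\mathcal H,\qquad \mathcal E=\sum_{m=1}^NE|Q_m(\infty)|^2 .
$$
For small $m$, the orthogonality of increments and (10) give
$$
E|Q_m(\infty)|^2\ge E|U_m(\theta_m)-U_m(\theta_m\wedge\tau_m)|^2\ge s^2P(\tau_m<\infty). \tag{13}
$$

The variable $S=\sum_m|Q_m(\infty)|$ is $\mathcal F_\rho$-measurable. The process $Q_m$ vanishes unless $m$ has been clipped at one of the levels $s_{l_0},\dots,s_l$. The Cauchy–Schwarz inequality therefore yields
$$
E(S)\le(\nu_l\,\mathcal E)^{1/2}. \tag{14}
$$

To estimate $\mathcal E$, we let the network resume after time $\rho$. Set $\widehat Y_{N+1}=0$ and
$$
\widehat U_m=b_m(a_m+\widehat Y_{m+1}),\qquad \widehat Y_m=\widehat U_m-Q_m .
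$$
These processes belong to $\mathcal H$ and vanish at time $0$. By backward induction, $\widehat U_m=U_m$ and $\widehat Y_m=Y_m$ on $[0,\rho]$. Thus $Q_m(\infty)$ is the increment of the martingale $\widehat U_m$ between $\theta_m\wedge\tau_m$ and $\rho$, and it is orthogonal to $\widehat Y_m(\infty)$. Since $|b_m(\infty)|=1$ and $E\widehat Y_{m+1}(\infty)=0$,
$$
E|\widehat Y_m(\infty)|^2+E|Q_m(\infty)|^2=E|\widehat U_m(\infty)|^2=|a_m|^2+E|\widehat Y_{m+1}(\infty)|^2 .
$$
Summing over $m$, and using $\sum_m|a_m|^2=E|F|^2$, gives
$$
\mathcal E=E|F|^2-E|\widehat Y_1(\infty)|^2 .
$$

Unrolling the recursion shows that $\widehat Y_1(\infty)=F-H$, where
$$
H=\sum_m\Theta_{m-1}(Z_T)\,Q_m(\infty),\qquad |H|\le S .
$$
As $1<p<2$,
$$
|F|^2-|F-H|^2\le2|F|\min(|F|,|H|)\le2|F|^pS^{2-p}.
$$
We condition on $\mathcal F_\rho$ and apply Hölder's inequality with the exponents $1/(p-1)=\beta-1$ and $1/(2-p)$. With (14), this gives
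$$
\mathcal E\le2E\big[(E_\rho|F|^p)\,S^{2-p}\big]\le2\delta^{p-1}(ES)^{2-p}\le2\delta^{p-1}(\nu_l\mathcal E)^{1-p/2}.
$$
All these quantities are finite, so
$$
\mathcal E\le4\,\delta^{2/\beta}\,\nu_l^{1-2/\beta}. \tag{15}
$$

It remains to count the large indices. The $\Theta_m$ are orthonormal and have modulus $1$. The map $g\mapsto(\langle g,\Theta_m\rangle)_m$ is thus a contraction from $L^1$ to $\ell^\infty$ and from $L^2$ to $\ell^2$. By the Riesz–Thorin theorem and Jensen's inequality,
$$
\sum_m|a_m|^\beta\le(E|F|^p)^{\beta-1}\le\delta .
$$
There are therefore at most $\delta s_l^{-\beta}$ large indices. Together with (13) and (15), this shows that
$$
\sum_mP\big(\tau_m^{(l)}<\infty\big)\le\delta s_l^{-\beta}+4s_l^{-2}\delta^{2/\beta}\nu_l^{1-2/\beta}.
$$

We add these inequalities over the levels $l_0,\dots,l$. The $\nu_i$ are nondecreasing and $s_{i+1}\le s_i/2$. With $x=\delta s_l^{-\beta}$, we obtain
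$$
\nu_l\le2x+8x^{2/\beta}\nu_l^{1-2/\beta}.
$$
If $\nu_l\le x$, then (11) holds. Otherwise the right side is at most $10\,x^{2/\beta}\nu_l^{1-2/\beta}$, and hence $\nu_l\le10^{\beta/2}x\le4^\beta x$. ∎

## C Proof of Proposition 4.1

The first lemma is the martingale form of the John–Nirenberg inequality [9, 11].

**Lemma C.1.** *Let $M\in\mathcal H$ satisfy $V_t(M)\le\kappa^2$ for all $t$, where $\kappa>0$. For every stopping time $\alpha$ and every integer $r\ge1$,*
$$
P_\alpha\Big(\sup_{t\ge\alpha}|M(t)-M(\alpha)|>2r\kappa\Big)\le4^{-r}.
$$

*Proof.* Let $\alpha_0=\alpha$, and let $\alpha_{i+1}$ be the first time $t\ge\alpha_i$ at which $|M(t)-M(\alpha_i)|=2\kappa$. Then
$$
4\kappa^2P_{\alpha_i}(\alpha_{i+1}<\infty)\le V_{\alpha_i}(M)\le\kappa^2 .
$$
Hence $P_\alpha(\alpha_r<\infty)\le4^{-r}$. By continuity, the event in the lemma implies $\alpha_r<\infty$. ∎

We use the notation of (8). For a clipped index $k$, define its *window*
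$$
W_k=\Big\{1\le j\le N:\ \prod_{j\wedge k\,\le\, h\,<\,j\vee k}|b_h(\tau_k)|\ge\frac12\Big\}.
$$
It is an interval which contains $k$, and it is $\mathcal F_{\tau_k}$-measurable. Set
$$
G_k=\Big\{\tau_k<\infty,\ \max_j|Y_j(\tau_k)|\le Ks\Big\}\in\mathcal F_{\tau_k},\qquad L=17K^2 .
$$

**Lemma C.2.** *On $G_k$,*
$$
\sum_{j\in W_k,\ j\text{ small}}P_{\tau_k}(\tau_k\le\tau_j<\infty)\le L .
$$

*Proof.* Write $\alpha=\tau_k$. For small $j$, it follows from (6), (10) and (5) that
$$
\begin{aligned}
V_\alpha(Y_j)+s^2P_\alpha(\alpha\le\tau_j<\infty)&\le V_\alpha(U_j^{\theta_j})\le V_\alpha(U_j)\\
&=V_\alpha(Y_{j+1})+\big(1-|b_j(\alpha)|^2\big)\,|a_j+Y_{j+1}(\alpha)|^2 .
\end{aligned}
$$
On $G_k$ we have $|a_j+Y_{j+1}(\alpha)|\le2Ks$. For large $j$ we have $Y_j=0$, so $V_\alpha(Y_j)\le V_\alpha(Y_{j+1})$.

Almost surely these inequalities hold for all $j$, so we may add them over the random interval $W_k=[u,v]$. The variances telescope, and $V_\alpha(Y_{v+1})\le s^2$ by (9). The sum in the lemma is thus at most
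$$
1+4K^2\sum_{j=u}^v\big(1-|b_j(\alpha)|^2\big).
$$
The product of the $|b_j(\alpha)|$ over $u\le j<v$ is at least $1/4$. Since $1-x^2\le2\log(1/x)$ on $(0,1]$, the last sum is at most $2\log4+1<4$. Finally $1+16K^2\le L$. ∎

Let $n=2Lr$. A *cluster* is a set of $n$ small clipped indices such that, for any two of its elements, $\tau_k\le\tau_j$ implies $j\in W_k$.

**Lemma C.3.** *The probability that $Y^*\le Ks$ and that a cluster exists is at most $\nu2^{-r}$.*

*Proof.* For small indices $k$ and $j$, write $k\to j$ if $G_k$ holds, $j\in W_k$ and $\tau_k\le\tau_j<\infty$. Let $\Sigma_i$ be the number of sequences of small clipped indices such that $k_1\to\dots\to k_i$. Then $E(\Sigma_1)\le\nu$.

The times along such a sequence are nondecreasing. For fixed $k_1,\dots,k_i$, the event that the sequence is counted in $\Sigma_i$ therefore belongs to $\mathcal F_{\tau_{k_i}}$. Conditioning on this $\sigma$-algebra and applying Lemma C.2 gives $E(\Sigma_{i+1})\le L\,E(\Sigma_i)$. Hence
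$$
E(\Sigma_r)\le\nu L^{r-1}.
$$

Suppose that $Y^*\le Ks$ and that a cluster exists. Each subset of $r$ elements of the cluster, ordered by nondecreasing clipping times, is counted in $\Sigma_r$. Thus
$$
\Sigma_r\ge\binom nr\ge(n/r)^r=(2L)^r ,
$$
and Markov's inequality proves the lemma. ∎

We now prove the proposition. Let $D_m=X_m-Y_m$ and $D^*=\max_m\sup_t|D_m(t)|$. We have $D_m(0)=0$ and $V_t(D_m)\le(\sigma+s)^2\le4\sigma^2$.

To each clipped index $k$, large or small, we attach the index $k$ itself, and also the index $\min W_k-1$ if it is positive. Both are known at time $\tau_k$. We apply Lemma C.1 at this time and sum over $k$. Outside an event of probability at most $2\nu4^{-r}\le\nu2^{-r}$,
$$
\sup_{t\ge\tau_k}|D_i(t)-D_i(\tau_k)|\le4r\sigma\quad\text{for every clipped }k\text{ and every }i\text{ attached to }k. \tag{16}
$$
By Lemma C.3, it suffices to bound $X^*$ on a path for which $Y^*\le Ks$, (16) holds, and no cluster exists. The rest of the argument is deterministic.

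Subtracting (8) from (7) gives
$$
D_h(t)=(b_hD_{h+1})(t\wedge\theta_h)+U_h(t\wedge\theta_h)-U_h(t\wedge\theta_h\wedge\tau_h).
$$
If $h$ is small, then $|U_h|\le2Ks$, and hence
$$
|D_h(t)|\le|b_h(t\wedge\theta_h)|\,|D_{h+1}(t\wedge\theta_h)|+4Ks\,1_{\tau_h<t}. \tag{17}
$$

Fix $m$ and $t\in[0,\infty]$. We claim that
$$
|D_m(t)|\le\tfrac12D^*+4r\sigma+4nKs . \tag{18}
$$
Define nonincreasing times by $t_m=t$ and $t_{h+1}=t_h\wedge\theta_h$. Let $e$ be the first large index with $e\ge m$, or $e=N+1$ if there is none. Call $h\in[m,e)$ *active* if $\tau_h<t_h$, and let $A(I)$ be the number of active indices in an interval $I$. Iterating (17) gives
$$
|D_m(t)|\le|D_i(t_i)|+4Ks\,A\big([m,i)\big),\qquad m\le i\le e. \tag{19}
$$

Suppose first that there are fewer than $n$ active indices. If $e=N+1$, then $D_e=0$. Otherwise $\tau_e=0$ and $D_e(0)=0$, so (16) gives $|D_e(t_e)|\le4r\sigma$. In both cases, (19) with $i=e$ proves (18).

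Suppose now that there are at least $n$ active indices. The first $n$ of them are small and clipped, and they do not form a cluster. Two of them, $k$ and $j$, thus satisfy
$$
\tau_k\le\tau_j\quad\text{and}\quad j\notin W_k .
$$
Let $v=j\vee k$. Take $i=k$ if $j>k$, and $i=\min W_k-1$ if $j<k$. In both cases $i$ is attached to $k$, we have $m\le i<v$, and
$$
\prod_{h=i}^{v-1}|b_h(\tau_k)|<\frac12 . \tag{20}
$$

Since $v$ is active, $\tau_k\le\tau_v<t_v$. For every $h\in[m,v)$ we have $t_v\le t_h\wedge\theta_h$, and so
$$
\tau_k<t_h\quad\text{and}\quad\tau_k<\theta_h .
$$
The second inequality allows us to iterate (17) from $i$ to $v$ at the fixed time $\tau_k$. The first shows that every $h\in[i,v)$ with $\tau_h<\tau_k$ is active. With (20), we obtain
$$
|D_i(\tau_k)|\le\tfrac12D^*+4Ks\,A\big([i,v)\big).
$$
As $t_i>\tau_k$, (16) gives $|D_i(t_i)|\le|D_i(\tau_k)|+4r\sigma$. We insert these two bounds in (19). Since $A([m,v))\le n$, this proves (18).

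We take the supremum over $m$ and $t$ in (18). As $D^*$ is finite and $n=34K^2r$,
$$
D^*\le8r\sigma+8nKs=8r\sigma+272\,rK^3s .
$$
Finally $X^*\le D^*+Ks\le8r\sigma+273\,rK^3s$, which proves (12). ∎

## D Proof of Theorem 2.2

Choose $\beta$ with $\max(q,q')<\beta<\gamma$, and let $p=\beta'$. Then $\beta>2$ and $p<q$. Constants below depend only on $q$, $\beta$ and $\gamma$. Let $\mathcal V$ be the variation in (4), evaluated at $Z_T$, and let
$$
\mathcal M=\sup_t\big(E_t|F|^p\big)^{1/p}.
$$
We shall prove that
$$
P(\mathcal V>C_0)\le C\,E\big[(1\wedge\mathcal M)^\beta\big]. \tag{21}
$$

If $E|F|^p>1$, then $\mathcal M>1$ and (21) is trivial. Otherwise, let $\rho=\inf\{t:E_t|F|^p>1\}$. By continuity, $E_\rho|F|^p\le(1\wedge\mathcal M)^p$. Since $p(\beta-1)=\beta$, the quantity $\delta$ of Proposition 3.1 satisfies
$$
\delta\le E\big[(1\wedge\mathcal M)^\beta\big],\qquad\text{and also}\qquad P(\rho<\infty)\le E\big[(1\wedge\mathcal M)^\beta\big]. \tag{22}
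$$

Set
$$
s_l=2^{-l^2},\qquad r_l=\lceil\beta(l+1)^2\rceil+l,\qquad K_l=9r_l .
$$
As $K_l$ grows polynomially, there is an $l_0\ge1$, depending only on $\beta$, such that
$$
273\,K_{l+1}^3\le2^{2l+1}=s_l/s_{l+1}\qquad\text{for all }l\ge l_0. \tag{23}
$$
Let $X^{(l)}$, for $l\ge l_0$, be the successive clipped networks of Proposition 3.1, and let
$$
\Omega_l=\big\{(X^{(l)})^*>K_ls_l\big\}.
$$

By (9), Proposition 4.1 applies to $X^{(l)}$ and its clipping $X^{(l+1)}$, with $\sigma=s_l$, $s=s_{l+1}$, $K=K_{l+1}$ and $r=r_l$. By (23), the threshold in (12) is at most $9r_ls_l=K_ls_l$. It follows from (11) that
$$
P(\Omega_l\setminus\Omega_{l+1})\le2\nu_{l+1}2^{-r_l}\le2\cdot4^\beta\,\delta\,2^{-l}.
$$
Lemma C.1, applied at time $0$ to each of the $N$ layers, also gives $P(\Omega_l)\le N4^{-r_l}$. This tends to $0$, so almost every path lies outside $\Omega_l$ for infinitely many $l$. Consequently
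$$
P\Big(\bigcup_{l\ge l_0}\Omega_l\Big)\le\sum_{l\ge l_0}P(\Omega_l\setminus\Omega_{l+1})\le C\delta . \tag{24}
$$

Let $J_l$ be the number of layers of $X^{(l)}$ whose stopping time is smaller than $\rho$. By (11), $E(J_l)\le4^\beta\delta\,2^{\beta l^2}$. Markov's inequality and (24) show that, outside an event of probability at most $P(\rho<\infty)+C\delta$, we have $\rho=\infty$, $J_{l_0}=0$, and
$$
J_l\le l^22^{\beta l^2},\qquad (X^{(l)})^*\le K_ls_l\qquad\text{for all }l\ge l_0 .
$$

Consider a path with these properties. If all the layers $m\in(u,v]$ of $X^{(l)}$ have an infinite stopping time, then (7) telescopes at time $\infty$:
$$
\sum_{u<m\le v}a_m\Theta_m(Z_T)=\Theta_u(Z_T)\,X^{(l)}_{u+1}(\infty)-\Theta_v(Z_T)\,X^{(l)}_{v+1}(\infty).
$$
This sum has modulus at most $2K_ls_l$.

Let $\Delta_1,\Delta_2,\dots$ be the sums of the $a_m\Theta_m(Z_T)$ over any disjoint intervals of indices. For each $l$, at most $J_l$ of them exceed $2K_ls_l$ in modulus. In particular, none exceeds $2K_{l_0}s_{l_0}$. Since $K_ls_l\to0$, each nonzero $|\Delta_i|$ lies in $(2K_{l+1}s_{l+1},\,2K_ls_l]$ for some $l\ge l_0$. Therefore
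$$
\sum_i|\Delta_i|^\gamma\le\sum_{l\ge l_0}J_{l+1}(2K_ls_l)^\gamma\le\sum_{l\ge l_0}(l+1)^2(2K_l)^\gamma\,2^{\beta(l+1)^2-\gamma l^2}=:C_0^\gamma .
$$
The series converges because $\gamma>\beta$. Hence $\mathcal V\le C_0$ on this path, and (21) follows from (22).

We apply (21) to the coefficients $a_m/\lambda$ and integrate over $\lambda>0$. Since $q<\beta$,
$$
E(\mathcal V^q)\le C\int_0^\infty\lambda^{q-1}E\big[(1\wedge(\mathcal M/\lambda))^\beta\big]\,d\lambda=C\Big(\frac1q+\frac1{\beta-q}\Big)E(\mathcal M^q).
$$
Since $q/p>1$, Doob's maximal inequality [8] gives $E(\mathcal M^q)\le C\,E|F|^q$. The point $Z_T$ is uniform on $\mathbb T$, so this is (4). ∎

## References

[1] P. Billard. Sur la convergence presque partout des séries de Fourier–Walsh des fonctions de l'espace $L^2(0,1)$. *Studia Math.* 28, 1967.

[2] L. Carleson. On convergence and growth of partial sums of Fourier series. *Acta Math.* 116, 1966.

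[3] R. R. Coifman and J. Peyrière. Phase unwinding, or invariant subspace decompositions of Hardy spaces. *J. Fourier Anal. Appl.* 25, 2019.

[4] R. R. Coifman and S. Steinerberger. Nonlinear phase unwinding of functions. *J. Fourier Anal. Appl.* 23, 2017.

[5] R. R. Coifman, S. Steinerberger and H.-T. Wu. Carrier frequencies, holomorphy, and unwinding. *SIAM J. Math. Anal.* 49, 2017.

[6] P. L. Duren. *Theory of $H^p$ Spaces.* Academic Press, 1970.

[7] R. Durrett. *Brownian Motion and Martingales in Analysis.* Wadsworth, 1984.

[8] J. L. Doob. *Stochastic Processes.* Wiley, 1953.

[9] A. M. Garsia. *Martingale Inequalities.* Benjamin, 1973.

[10] R. A. Hunt. On the convergence of Fourier series. In *Orthogonal Expansions and their Continuous Analogues*, Southern Illinois Univ. Press, 1968.

[11] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14, 1961.

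[12] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4, 1959.

[13] M. Lacey and C. Thiele. A proof of boundedness of the Carleson operator. *Math. Res. Lett.* 7, 2000.

[14] S. Mallat and I. Waldspurger. Deep learning by scattering. arXiv:1306.5532, 2013.

[15] G. Mnatsakanyan. On almost-everywhere convergence of Malmquist–Takenaka series. *J. Funct. Anal.* 282, 2022.

[16] M. Nahon. *Phase Evaluation and Segmentation.* PhD thesis, Yale University, 2000.

[17] F. Nazarov, R. Oberlin and C. Thiele. A Calderón–Zygmund decomposition for multiple frequencies and an application to an extension of a lemma of Bourgain. *Math. Res. Lett.* 17, 2010.

[18] R. Oberlin, A. Seeger, T. Tao, C. Thiele and J. Wright. A variation norm Carleson theorem. *J. Eur. Math. Soc.* 14, 2012.

[19] T. Qian. Intrinsic mono-component decomposition of functions: an advance of Fourier theory. *Math. Methods Appl. Sci.* 33, 2010.

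[20] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion.* Third edition, Springer, 1999.

[21] N. Th. Varopoulos. The Helson–Szegő theorem and $A_p$-functions for Brownian motion and several variables. *J. Funct. Anal.* 39, 1980.
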